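# Finite VC Dimension Gives Neither Convergence Rates nor PAC Learnability with Interlaced Mixing Input Sequences

Claude

*Autonomous unpublished manuscript*

***Abstract*— A stationary process is interlaced mixing, or ρ\*-mixing, if any two well-separated sets of observations are almost uncorrelated, however the two sets are interleaved in time. This requirement is much stronger than α-mixing. We show that Vapnik–Chervonenkis (VC) theory fails under it, at every prescribed positive mixing rate. The empirical probabilities of a countable class of VC dimension at most four can converge arbitrarily slowly. Moreover, there is one countable class of VC dimension at most five on which no learning algorithm, at any sample size, has smaller worst-case error than a coin toss. The processes used against the learner are stationary, finite-valued and finitely dependent, and any two disjoint sets of their observations have arbitrarily small maximal correlation.**

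## I. Introduction

Let $\{\mathcal X_t\}_{t\in\mathbb Z}$ be a stationary process with values in a measurable space $X$, with law $\tilde P$ and one-dimensional marginal $\tilde P_0$. For a countable class $\mathcal C$ of measurable sets, put

$$\Delta_m:=\sup_{C\in\mathcal C}\left|\frac1m\sum_{t=1}^m 1_C(\mathcal X_t)-\tilde P_0(C)\right|.$$

If the process is i.i.d. and $\mathcal C$ has finite VC dimension, then $\Delta_m\to0$ at a rate that depends only on the dimension [15]. Consequently $\mathcal C$ can be learned without knowledge of $\tilde P_0$ [3]. In system identification and time series prediction the inputs are dependent, and one wants to know which mixing conditions can replace independence.

Conditions based on total variation can do so. Uniform laws of large numbers pass from i.i.d. to β-mixing inputs [13], with explicit rates [10], [18]. The VC rates also hold under Dobrushin's condition [7], [19].

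Conditions based on correlation are less well understood. Vidyasagar [17] obtains deviation bounds for a single function of an α-mixing process, and deduces learnability under a *fixed* distribution. He closes with the question, going back to Yu [18], of whether uniform laws survive α-mixing. Limit theorems for infinite classes are available under bracketing or other entropy conditions [2], [20]. Adams and Nobel [1] prove that $\Delta_m\to0$ for countable VC classes under every ergodic process, but without a rate. Since a mixing rate supplies a rate for each individual set, one might expect it to supply one for the whole class.

We show that it does not, even for *interlaced* mixing, the strongest of the standard conditions based on correlation. We also show that learning fails for every algorithm, whether or not it relies on empirical means. A by-product is a negative answer to Yu's question under interlaced mixing. A counterexample for ergodic processes was given by Nobel [12].

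The difficulty lies in the interlacing. If only the past and the future are compared, one can let the input be a random walk on an expander of large degree and girth, and use the class of short paths. But then the observations at times $\{0,3k\}$ and those at times $\{k,2k\}$ both typically reveal the middle of the path, so they are almost perfectly correlated. Under interlaced mixing, two disjoint parts of the sample cannot agree on even one nontrivial bit. We must nevertheless place the whole sample in one very small set, taken from a class of bounded dimension.

## II. Interlaced Mixing Stochastic Processes

This section fixes the definitions and recalls one known fact.

For σ-algebras $\mathcal A,\mathcal B$, let $\rho(\mathcal A,\mathcal B)$ be the supremum of $|\mathrm{Corr}(f,g)|$ over $f\in L_2(\mathcal A)$ and $g\in L_2(\mathcal B)$. For $S\subseteq\mathbb Z$, let $\Sigma_S$ be generated by $\{\mathcal X_t:t\in S\}$. The **interlaced mixing coefficient** is

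$$\rho^*(k):=\sup\{\rho(\Sigma_S,\Sigma_T):|s-t|\ge k\text{ for all }s\in S,\ t\in T\}.$$

Thus $\rho^*(1)$ controls *all* pairs of disjoint index sets. The process is **ρ\*-mixing** if $\rho^*(k)\to0$.

The usual coefficients $\alpha(k)$ and $\rho(k)$ involve only $S=(-\infty,0]$ and $T=[k,\infty)$. They satisfy

$$4\alpha(k)\le\rho(k)\le\rho^*(k);$$

see [5]. For stationary processes, the interlaced version of α-mixing is equivalent to ρ\*-mixing [4]. When $\rho^*(1)<1$, sums of scalar functions of the process obey moment inequalities of the same form as for independent variables [6].

We use the following theorem of Csáki and Fischer; see [5], Theorem 5.1.

*Theorem 1:* If the σ-algebras $\mathcal A_j\vee\mathcal B_j$, $j\ge1$, are independent, then

$$\rho\Big(\bigvee_j\mathcal A_j,\bigvee_j\mathcal B_j\Big)=\sup_j\rho(\mathcal A_j,\mathcal B_j).$$

In particular, for a product of independent processes, $\rho^*(k)$ is the supremum of the individual coefficients. Applying a fixed function to each observation cannot increase $\rho^*(k)$.

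## III. Main Results

Say that $\mathcal C$ has **breadth at most four** if, among any five points, there is one that belongs to every member of $\mathcal C$ containing the other four. Such a class has VC dimension at most four. For $C\in\mathcal C$, let $C^+$ be the union of all members of $\mathcal C$ that meet $C$. Note that $C\subseteq C^+$.

*Theorem 2:* For every integer $n\ge2$ and every $\epsilon\in(0,1)$, there exist a finite set $X$, a class $\mathcal C$ of subsets of $X$, and a stationary $X$-valued process with the following properties.

(a) $\mathcal C$ has breadth at most four.

(b) $\rho^*(1)\le\epsilon$ and $\rho^*(2n-1)=0$.

(c) $\tilde P_0(C^+)\le\epsilon$ for every $C\in\mathcal C$.

(d) With probability at least $1-\epsilon$, some $C\in\mathcal C$ contains all of $\mathcal X_1,\dots,\mathcal X_n$.

In particular, with probability at least $1-\epsilon$ we have $\Delta_m\ge1-\epsilon$ for all $m\le n$.

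Two lemmas are needed. Throughout, $q$ is a prime and $\mathbb F$ is the field with $q$ elements. The first lemma bounds $\rho^*$. Its martingale argument is in the spirit of Peyre's work on maximal correlations [14].

*Lemma 1:* Let $K$ be a finite vector space over $\mathbb F$, and let $\{\xi_t\}_{t\in\mathbb Z}$ be i.i.d. and uniform on $K$. Suppose $u:K\to K$ satisfies

$$\Pr\{\chi(u(\xi_0))=0\}\le\theta$$

for every nonzero linear functional $\chi$. Suppose each $\mathcal X_s$ is a function of finitely many of the $\xi_t$, and is unchanged by the substitution

$$\xi_t\mapsto\xi_t+u(\xi_{t-1})\tag{1}$$

at any single index $t\ne s$. Then $\rho^*(1)\le\sqrt{8\theta}$.

*Proof:* By approximation, it suffices to treat finite disjoint sets $S,T$. Let $f\in L_2(\Sigma_S)$ and $g\in L_2(\Sigma_T)$ have mean zero. Define

$$g_t:=E[g\mid \xi_s,\ s\ge t]-E[g\mid\xi_s,\ s>t],$$

and define $f_t$ likewise. Then $\|g\|_2^2=\sum_t\|g_t\|_2^2$ and $E[fg]=\sum_tE[f_tg_t]$.

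Fix $t\notin T$ and condition on $(\xi_s)_{s>t}$. Let $G(y,z)$ be the conditional mean of $g$ given also $\xi_{t-1}=y$ and $\xi_t=z$. Expand it as

$$G(y,z)=\sum_\chi G_\chi(y)\,e^{2\pi i\chi(z)/q}.$$

Since $g$ is invariant under (1), we have $G(y,z+u(y))=G(y,z)$. Hence $G_\chi(y)=0$ unless $\chi(u(y))=0$. The Cauchy–Schwarz inequality and Parseval's identity give

$$\sum_{\chi\ne0}|E_yG_\chi|^2\le\theta\sum_{\chi\ne0}E_y|G_\chi|^2\le\theta\,\mathrm{Var}(G).$$

The left side is the conditional second moment of $g_t$, and $G$ minus its mean equals $g_{t-1}+g_t$. Removing the conditioning, we get

$$\|g_t\|_2^2\le\theta\,(\|g_{t-1}\|_2^2+\|g_t\|_2^2).$$

Therefore $\sum_{t\notin T}\|g_t\|_2^2\le2\theta\|g\|_2^2$. In the same way, $\sum_{t\notin S}\|f_t\|_2^2\le2\theta\|f\|_2^2$. Every $t$ lies outside $S$ or outside $T$, so

$$|E[fg]|\le\Big(\sum_{t\notin T}+\sum_{t\notin S}\Big)\|f_t\|_2\|g_t\|_2\le2\sqrt{2\theta}\,\|f\|_2\|g\|_2.\qquad\blacksquare$$

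The second lemma supplies the map to which Lemma 1 will be applied. Let $K_0$ be the space of $N\times N$ matrices over $\mathbb F$. Given finite vector spaces $B_1,\dots,B_H$, put $K_p:=K_{p-1}\oplus B_p$. For $\xi\in K_p$ and $j\le p$, write $\xi|_j$ for the component of $\xi$ in $K_j$. We think of it as $\xi$ truncated to precision $j$.

Given maps $v_0:K_0\to K_0$ and $v_p:K_{p-1}\to B_p$ for $1\le p\le H$, define, for $\xi\in K_p$ with $p<H$,

$$v(\xi):=\big(v_0(\xi|_0),\ v_1(\xi|_0),\ v_2(\xi|_1),\ \dots,\ v_{p+1}(\xi|_p)\big)\in K_{p+1}.$$

By construction,

$$v(\xi)|_{j+1}=v(\xi|_j)\quad(0\le j\le p),\qquad v(\xi)|_0=v_0(\xi|_0).\tag{2}$$

*Lemma 2:* Fix $q$, positive integers $H,R$, and $\delta>0$. For all sufficiently large $N$, the spaces $B_p$ and maps $v_p$ can be chosen so that the following hold.

(V1) Every value of $v_0$ has rank at most one.

(V2) For $p<H$, the images under $v$ of any $2R$ or fewer distinct points of $K_p$ are linearly independent.

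(V3) For each nonzero linear functional $\chi$ on $K_H$, the function $\chi\circ v$ vanishes on at most a fraction $3/q$ of $K_{H-1}$.

(V4) For each subspace $D\subseteq K_0$ with at most $R$ elements, the family $(v_0(\xi))_{\xi\in L}$ is linearly independent for all but a fraction $\delta$ of the cosets $L$ of $D$.

*Proof:* Take $\dim B_p=(2R+1)(1+\dim K_{p-1})$. Then $\dim K_H=O(N^2)$, while $|K_0|=q^{N^2}$. Choose all values of all the maps independently. Let $v_0(\xi)=yz^{\top}$ with $y,z$ independent and uniform on $\mathbb F^N$, and let $v_p(\xi)$ be uniform on $B_p$. Then (V1) holds. We check that each other property fails with probability tending to zero as $N\to\infty$.

For (V2), there are at most $(q|K_p|)^{2R}$ possible nontrivial linear relations on at most $2R$ points. The values of $v_{p+1}$ satisfy any one of them with probability $1/|B_{p+1}|=(q|K_p|)^{-2R-1}$.

For (V3), fix $\chi\ne0$. If $\chi$ is nonzero on some $B_p$, take the largest such $p$. Then $\chi\circ v$ factors through $K_{p-1}$, where its values are independent and uniform. Otherwise it factors through $K_0$. Its values there are independent, and each has the form $y^\top Az$ with a fixed $A\ne0$, so each vanishes with probability at most $2/q$. In both cases Hoeffding's inequality bounds the probability of failure by $\exp(-2|K_0|/q^2)$. There are only $q^{O(N^2)}$ functionals.

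For (V4), the matrices on a given coset are linearly independent if their vectors $y$ are linearly independent and their vectors $z$ are nonzero. For large $N$ this has probability at least $1-\delta/2$. There are at least $|K_0|/R$ cosets, and they behave independently. So (V4) fails for a given $D$ with probability at most $\exp(-\delta^2|K_0|/(2R))$. There are at most $|K_0|^R$ choices of $D$. ∎

*Proof of Theorem 2:* Choose a prime $q\ge24/\epsilon^2$. Set

$$H:=2n-2,\qquad R_0:=1,\quad R_{j+1}:=q^{R_j},\quad R:=R_H,\qquad\delta:=\frac{\epsilon}{2nH}.$$

Take $N$ so large that Lemma 2 applies and

$$n(H+1)^2q^{6RN-N^2}\le\epsilon/2.\tag{3}$$

For $\xi,\xi'$ in any of the spaces $K_p$, put $d(\xi,\xi'):=\operatorname{rank}(\xi|_0-\xi'|_0)$. This satisfies the triangle inequality. At most $q^{2rN}$ matrices have rank at most $r$.

**Step 1: The process.** Given $\eta_j\in K_j$ for $0\le j\le H$, define *cells* $L_j\subseteq K_j$ by

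$$L_{-1}:=\emptyset,\qquad L_j:=\eta_j+\operatorname{span}v(L_{j-1}).\tag{4}$$

In particular, $L_0=\{\eta_0\}$. Let $X$ be the set of all tuples $x=(L_0,\dots,L_H)$ obtained in this way, and write $L_j(x)$ for the cells of $x$. Replacing $\eta_j$ by another element of $L_j$ does not change $x$. By induction, $|L_j|\le R_j\le R$. Hence (V1) gives

$$d(\ell,\ell')\le R\quad\text{whenever }\ell,\ell'\text{ lie in the same cell.}\tag{5}$$

Let $\{\xi_t\}$ be i.i.d. and uniform on $K_H$. Define $\mathcal X_s$ by (4), with $\eta_j=\xi_{s+j}|_j$. This process is stationary. As $\mathcal X_s$ depends only on $\xi_s,\dots,\xi_{s+H}$, we have $\rho^*(2n-1)=0$.

Put $u(\xi):=v(\xi|_{H-1})$, and consider the substitution (1) at $t\ne s$. It can affect $\mathcal X_s$ only if $j:=t-s$ lies in $\{1,\dots,H\}$. In that case, by (2), it adds $v(\eta_{j-1})$ to $\eta_j$, and the result still lies in $L_j$. So $\mathcal X_s$ is unchanged. Lemma 1 and (V3) give $\rho^*(1)\le\sqrt{24/q}\le\epsilon$. This proves (b).

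**Step 2: Good points.** Call $x$ *good* if

(G1) the map $\ell\mapsto\ell|_0$ is injective on each cell of $x$;

(G2) $d(\ell,\ell')>R$ whenever $\ell\in L_i(x)$, $\ell'\in L_j(x)$ and $i\ne j$.

Under $\tilde P_0$, the $\eta_j$ are independent and uniform. Given $\eta_0,\dots,\eta_{j-1}$, the set $L_j|_0$ is therefore a uniformly random coset of a subspace with at most $R$ elements. By (V4), outside an event of probability $H\delta$, the values of $v_0$ on $L_j|_0$ are linearly independent for each $j<H$.

In that case (G1) follows by induction on $j$. Indeed, if truncation is injective on $L_j$, then a nontrivial combination $\sum_{\ell\in L_j}c_\ell v(\ell)$ truncates to $\sum c_\ell v_0(\ell|_0)\ne0$. So truncation is injective on $L_{j+1}$.

By (5), a failure of (G2) requires $d(\eta_i,\eta_j)\le3R$ for some $i\ne j$. Using (3), we obtain

$$\tilde P_0\{x\text{ is not good}\}\le H\delta+(H+1)^2q^{6RN-N^2}\le\epsilon/n.\tag{6}$$

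**Step 3: The class.** A *word* is a tuple $w=(w_0,\dots,w_{n-1})\in K_H^n$. It *fits* $x$ at *offset* $b\in\{0,\dots,n-1\}$ if

$$w_i|_{b+i}\in L_{b+i}(x)\qquad\text{for }0\le i<n.$$

Let $C_w$ be the set of good points that $w$ fits at some offset, and let $\mathcal C$ be the class of all the sets $C_w$. By (G2), each $x\in C_w$ has a unique offset, denoted $b_w(x)$.

The word $(\xi_n,\dots,\xi_{2n-1})$ fits $\mathcal X_t$ at offset $n-t$ for $1\le t\le n$. Together with (6), this proves (d).

Every window $[b,b+n-1]$ contains the index $n-1$. So if $y\in C_w\cap C_{w'}$, then (5), applied to the cell $L_{n-1}(y)$, gives

$$d(w_i,w'_{i'})\le R\quad\text{for }i=n-1-b_w(y),\quad i'=n-1-b_{w'}(y).\tag{7}$$

Now let $z\in C_w^+$, say $z\in C_{w'}$ where $C_{w'}$ meets $C_w$. A truncation of $w'_{i'}$ lies in a cell of $z$. By (5) and (7), any vectors $\eta_j$ defining $z$ satisfy $d(\eta_j,w_i)\le2R$ for some $i,j$. Hence

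$$\tilde P_0(C_w^+)\le n(H+1)q^{4RN-N^2}\le\epsilon,$$

which proves (c).

Relation (7) also shows that offsets are consistent. Let $x,y\in C_w\cap C_{w'}$. Truncations of the two letters in (7) lie in the cells of $x$ with indices $b_w(x)+i$ and $b_{w'}(x)+i'$. By (G2), these indices are equal. Thus

$$\operatorname{lag}(x,y):=b_w(x)-b_w(y)$$

is the same for every word $w$ with $x,y\in C_w$.

**Step 4: Reduction to subcubes.** Suppose (a) fails. Then there are points $x_1,\dots,x_5$ such that, for each $k$, some member of $\mathcal C$ contains all of them except $x_k$.

All five points are good. Any three lie in a common member, so the lag is additive on them. After renumbering, we may assume

$$a_i:=\operatorname{lag}(x_1,x_i)\in\{0,\dots,n-1\}\quad\text{for all }i.$$

Write $L_s:=L_s(x_1)$. For $a_i\le s\le H$, define

$$M_s(i):=\{\ell\in L_s:\ \ell|_{s-a_i}\in L_{s-a_i}(x_i)\}.$$

For $-1\le s<a_i$, put $M_s(i):=\emptyset$. If $w$ fits $x_1$ at offset $b$, it can fit $x_i$ only at offset $b-a_i$. So for such a word,

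$$x_i\in C_w\iff w_{s-b}|_s\in M_s(i)\ \text{ for all }s\in[b,b+n-1].\tag{8}$$

We claim that, for $0\le s\le H$,

$$M_s(i)\text{ is empty or is a coset of }\operatorname{span}v(M_{s-1}(i)).\tag{9}$$

This is trivial for $s<a_i$. For $s=a_i$, the set has at most one element by (G1), as required. Now let $p:=s-a_i\ge1$. A nonempty $M_s(i)$ is a coset of the space of vectors $\sum_{\ell\in L_{s-1}}c_\ell v(\ell)$ whose truncation to $K_p$ lies in $\operatorname{span}v(L_{p-1}(x_i))$. By (2), that truncation is

$$\sum_{\ell\in L_{s-1}}c_\ell\,v(\ell|_{p-1}).$$

The points $\ell|_{p-1}$ are distinct by (G1). Together with $L_{p-1}(x_i)$ they form a set of at most $2R$ points. By (V2), the condition therefore says exactly that $c_\ell=0$ unless $\ell|_{p-1}\in L_{p-1}(x_i)$, that is, unless $\ell\in M_{s-1}(i)$. This proves (9).

By (V2), the coefficients $c_\ell$ serve as affine coordinates that identify $L_s$ with $\mathbb F^{L_{s-1}}$. In these coordinates, each nonempty $M_s(i)$ is a *subcube*: the coordinates in $M_{s-1}(i)$ are free, and the others have prescribed values. We use two elementary facts.

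- Subcubes that intersect pairwise have a common point, because their prescribed values are consistent.
- A nonempty intersection of two subcubes is a subcube, whose free coordinates are those free in both.

**Step 5: Four points force the fifth.** For any $i,j$, some member of $\mathcal C$ contains $x_1,x_i,x_j$. By (8), the sets $M_{n-1}(i)$ and $M_{n-1}(j)$ therefore intersect.

Let $l$ be the largest index in $[-1,n-2]$ such that $M_l(i)\cap M_l(j)=\emptyset$ for some $i,j$, possibly equal. Such an index exists, since $-1$ qualifies. Fix these $i,j$ and put

$$W_s:=M_s(i)\cap M_s(j).$$

A nonempty $W_s$ has $W_{s-1}$ as its set of free coordinates. Hence, for each $k$,

$$W_{s-1}\subseteq M_{s-1}(k)\ \Longrightarrow\ \big[\,W_s\subseteq M_s(k)\ \text{ or }\ W_s\cap M_s(k)=\emptyset\,\big].\tag{10}$$

For $l<s\le n-1$, the five subcubes $M_s(k)$ intersect pairwise and so have a common point. This excludes the second alternative in (10). Since $W_l=\emptyset$, induction gives

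$$W_s\subseteq M_s(k)\quad\text{for all }k\tag{11}$$

whenever $l\le s\le n-1$.

Let $r\in[n,H]$ be the first index at which (11) fails, say for $k=h$. By (10), $W_r\cap M_r(h)=\emptyset$. If there is no such index, put $r=H+1$ and $h=1$.

Consider any $C_w$ that contains $x_1,x_i,x_j,x_h$, and let $b=b_w(x_1)$. By (8), we have $w_{s-b}|_s\in W_s\cap M_s(h)$ throughout the window $[b,b+n-1]$. So this window contains neither $l$ nor $r$. It does contain $n-1$, and hence lies strictly between $l$ and $r$. By (11) and (8), $C_w$ contains all five points.

But for $k\notin\{1,i,j,h\}$, some member of $\mathcal C$ contains all of the points except $x_k$. This contradiction proves (a). ∎

*Remarks:* Several ingredients have antecedents. Property (V3) is a small-bias condition of the kind studied in [11]. Passing from a set system to the subcubes whose free coordinates belong to it is the idea behind Danzer's power complexes [9]. The graded precision is what allows the process to be both finite-valued and stationary: (V2) requires $v$ to map each space into a larger one, and truncation brings it back as time advances.

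The finite examples can be combined into a single process.

*Corollary 1:* Let $a(1),a(2),\dots$ be arbitrary positive numbers.

(i) For every sequence $\gamma_m\to0$, there exist a countable class of VC dimension at most four and a stationary process with $\rho^*(k)\le a(k)$ for all $k$, such that $E\Delta_m\ge\gamma_m$ for all large $m$.

(ii) There exist a countable class and a stationary process with $\rho^*(k)\le a(k)$ for all $k$, such that $\Delta_m=1$ almost surely for every $m$, although $E\Delta_m\to0$ for i.i.d. inputs with the same marginal.

*Proof:* Choose $2\le n_0<n_1<\cdots$. For part (i), require that $\gamma_m\le2^{-j-1}$ whenever $m>n_{j-1}$. Put

$$\epsilon_j:=\min\{4^{-j},a(1),\dots,a(2n_j)\},\qquad j\ge1.$$

Let $X_j$, $\mathcal C_j$ and $\{\mathcal X_t^{(j)}\}$ be given by Theorem 2 for $(n_j,\epsilon_j)$, with the processes independent. By (b), each of them satisfies $\rho^*(k)\le a(k)$ for all $k$.

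(i) Take the class $\bigcup_j\mathcal C_j$ on the disjoint union of the $X_j$. It has breadth at most four. Let $\{J_t\}$ be i.i.d., independent of the processes, with $\Pr\{J_t=j\}=2^{-j}$. Put $\mathcal X_t:=\mathcal X_t^{(J_t)}$. The mixing bound follows from Theorem 1.

Suppose $n_{j-1}<m\le n_j$. On an event that has probability at least $1-\epsilon_j$ and is independent of $\{J_t\}$, some $C\in\mathcal C_j$ contains $\mathcal X_1^{(j)},\dots,\mathcal X_m^{(j)}$. This set contains every sample point with $J_t=j$, and its probability is at most $2^{-j}\epsilon_j$. Hence

$$E\Delta_m\ge2^{-j}(1-\epsilon_j)^2\ge2^{-j-1}\ge\gamma_m.$$

(ii) Take $\mathcal X_t:=(\mathcal X_t^{(j)})_{j\ge1}$, and the class of all cylinders $\{x:x^{(j)}\in C\}$ with $j\ge1$ and $C\in\mathcal C_j$. Theorem 1 again gives the mixing bound. For fixed $m$, letting $j\to\infty$ in Theorem 2 shows that $\Delta_m=1$ almost surely.

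Now let the inputs be i.i.d. If five points of $X_j$ lie in a member of $\mathcal C_j$, then by (a) one of them lies in the intersection of the nonempty family of members containing the other four. That intersection has probability at most $\epsilon_j$. So five independent points lie in a common cylinder with index $j>J$ with probability at most $5\sum_{j>J}\epsilon_j\le2\cdot4^{-J}$.

Let $U_m$ be the largest empirical probability of a cylinder with index $j>J$. Then $U_m^5$ is at most the fraction of 5-tuples of sample indices whose points lie in a common such cylinder. Tuples with a repeated index form a fraction at most $10/m$. Thus

$$E[U_m^5]\le2\cdot4^{-J}+10/m.$$

These cylinders have probability at most $4^{-J}$, and the finitely many others obey the law of large numbers. Letting $m\to\infty$ and then $J\to\infty$ gives $E\Delta_m\to0$. ∎

Part (i) shows that no mixing rate turns the theorem of Adams and Nobel into a quantitative one. Part (ii) answers Yu's question in the negative, even for interlaced mixing.

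## IV. An Application to PAC Learning

Slow uniform convergence does not by itself rule out learning, since an algorithm need not minimize the empirical error. In this section we convert Theorem 2 into a lower bound for all algorithms.

### A. The PAC Learning Problem Formulation

Let $\mathcal F$ be a class of $\{0,1\}$-valued functions on a countable set $Z$. Given a positive sequence $a=\{a(k)\}$, let $\mathcal P_a$ be the family of stationary laws on $Z^{\mathbb Z}$ that satisfy $\rho^*(k)\le a(k)$ for all $k$.

An unknown $\tilde P\in\mathcal P_a$ generates inputs $z_1,\dots,z_m$, and an unknown target $f\in\mathcal F$ labels them. An algorithm receives the labelled sample and returns a hypothesis $h_m:Z\to\{0,1\}$. It may be randomized, it may know $a$, and $h_m$ need not belong to $\mathcal F$. Its generalization error and learning rate are

$$d_{\tilde P_0}(f,h_m):=\tilde P_0\{f\ne h_m\},\qquad r(m,\epsilon;\mathcal P_a):=\sup_{\tilde P\in\mathcal P_a}\ \sup_{f\in\mathcal F}\ \Pr\{d_{\tilde P_0}(f,h_m)>\epsilon\}.$$

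The pair $(\mathcal F,\mathcal P_a)$ is **PAC learnable** if some algorithm has $r(m,\epsilon;\mathcal P_a)\to0$ for every $\epsilon>0$. The same definition applies to other families of laws.

### B. Known Results for I.I.D. and Beta-Mixing Samples

*Theorem 3:* A countable concept class is PAC learnable over all i.i.d. laws if and only if its VC dimension is finite. In that case it is also PAC learnable over every family of stationary laws whose β-mixing coefficients tend to zero uniformly.

See [3] for the first statement and [10], [16] for the second. By [17], a class of finite VC dimension is also learnable under any one *known* α-mixing law.

### C. Distribution-Free Learning with Interlaced Mixing Input Sequences

*Theorem 4:* There is a countable concept class $\mathcal F$ of VC dimension at most five, on a countable set, with the following property. For every positive sequence $a$, every sample size $m$ and every algorithm,

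$$\sup_{\tilde P\in\mathcal P_a}\ \sup_{f\in\mathcal F}\ E\,d_{\tilde P_0}(f,h_m)\ge\frac12.\tag{12}$$

In particular, $r(m,1/4;\mathcal P_a)\ge1/3$ for all $m$, and $(\mathcal F,\mathcal P_a)$ is not PAC learnable. These conclusions remain true if only finite-valued, finitely dependent processes are allowed.

In the proof, each example discloses most of the description of the target. A related device appears in the multiclass constructions of Daniely and Shalev-Shwartz [8].

*Proof:* Take $X$, $\mathcal C$ and $\{\mathcal X_t\}$ from Theorem 2, with parameters $n$ and $\epsilon$. Define

$$\Omega:=\{(C,y):C\in\mathcal C,\ y\in X\setminus C^+\},\qquad \Omega_x:=\{(C,y)\in\Omega:x\notin C,\ x\ne y\}.$$

The input set consists of the pairs $(x,\phi)$ with $x\in X$ and $\phi\in\{0,1\}^{\Omega_x}$. For $\omega\in\{0,1\}^\Omega$, put

$$e_\omega(x):=(x,\omega|_{\Omega_x}),\qquad\lambda_\omega(x):=\sum_{C:\,(C,x)\in\Omega}\omega(C,x)\pmod 2.$$

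The concept $f_\omega$ equals $\lambda_\omega(x)$ at the input $e_\omega(x)$, for each $x\in X$, and equals zero at all other inputs.

**Step 1: The dimension is at most five.** Suppose six inputs are shattered. Some $f_\omega$ equals one on all of them, so they are the inputs $e_\omega(x)$, $x\in Y$, for a set $Y\subseteq X$ of size six.

For $x\in Y$, choose $\omega'$ such that, among these six inputs, $f_{\omega'}$ vanishes exactly at $e_\omega(x)$. Then $\omega$ and $\omega'$ differ at some coordinate $(C_x,y_x)$ that either lies in $\Omega_x$ or has $y_x=x$. In both cases $x\notin C_x$. For every other $x'\in Y$, the strings $\omega$ and $\omega'$ agree on $\Omega_{x'}$. Hence

$$x\notin C_x,\qquad Y\setminus\{x\}\subseteq C_x\cup\{y_x\}.\tag{13}$$

Let $Y'$ be the set of points of $Y$ that lie in a member of $\mathcal C$ together with at least three other points of $Y$. By (13), $|C_x\cap Y|\ge4$, so $C_x\cap Y\subseteq Y'$. Also $y_x\notin Y'$. Otherwise a member containing $y_x$ and three other points of $Y$ would meet $C_x$, contrary to $y_x\notin C_x^+$.

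Applying (13) to any one $x\in Y'$ gives $Y\setminus\{y_x\}\subseteq Y'$, so $|Y'|\ge5$. Applying it to every $x\in Y'$ gives $C_x\cap Y'=Y'\setminus\{x\}$. This contradicts Theorem 2(a).

**Step 2: The error is close to one half.** Let $m\le n$. Draw $\omega$ uniformly and independently of $\{\mathcal X_t\}$. Use the target $f_\omega$ and the input process $\{e_\omega(\mathcal X_t)\}$. For each fixed $\omega$, this process is stationary and satisfies Theorem 2(b). Let the test input be $e_\omega(\mathcal X')$, where $\mathcal X'$ is an independent copy of $\mathcal X_0$.

When some $C\in\mathcal C$ contains $\mathcal X_1,\dots,\mathcal X_m$, select one by a fixed rule. By Theorem 2(c) and (d), with probability at least $(1-\epsilon)^2$ such a $C$ exists and $(C,\mathcal X')\in\Omega$.

Condition on values of $\mathcal X_1,\dots,\mathcal X_m,\mathcal X'$ for which this happens, and on the algorithm's internal randomness. Flip the bit $\omega(C,\mathcal X')$. This coordinate lies in none of $\Omega_{\mathcal X_1},\dots,\Omega_{\mathcal X_m},\Omega_{\mathcal X'}$, so the training inputs and the test input are unchanged. The training labels are unchanged because $\mathcal X_t\ne\mathcal X'$ for $1\le t\le m$. The test label is reversed.

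The conditional probability of error is therefore exactly $1/2$. It follows that some fixed $\omega$ has expected generalization error at least $(1-\epsilon)^2/2$.

**Step 3: One class for all parameters.** Take the disjoint union of these input sets over all $n\ge2$ and $\epsilon\in\{1/2,1/3,\dots\}$. Let $\mathcal F$ consist of all the concepts $f_\omega$, extended by zero. Six shattered points would lie in one component. Every concept used in Step 1 is nonzero on some of them, and so would belong to that component. Thus $\mathcal F$ has VC dimension at most five.

Given $m$ and $a$, take $n=\max(m,2)$ and $\epsilon\le\min\{a(1),\dots,a(2n)\}$. The processes of Step 2 then belong to $\mathcal P_a$. Letting $\epsilon\to0$ proves (12). The bound on the learning rate follows from

$$E\,d_{\tilde P_0}(f,h_m)\le\tfrac14+\tfrac34\Pr\{d_{\tilde P_0}(f,h_m)>\tfrac14\}.\qquad\blacksquare$$

## V. Discussion and Conclusions

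Theorems 3 and 4 together sort the six coefficients $\alpha,\rho,\rho^*,\beta,\phi,\psi$ into two groups. A uniform rate of decay for $\beta$, $\phi$ or $\psi$ makes every countable VC class learnable, because $\beta\le\phi\le\psi$. No positive rate for $\alpha$, $\rho$ or $\rho^*$ does so.

The positivity of the rate cannot be dropped. If $a(k)=0$ for some $k$, then every $k$-th observation forms an i.i.d. sample, and the classical theory applies. Theorem 4 also shows that the fixed-distribution hypothesis in [17] is essential, and stays essential when α-mixing is strengthened to interlaced mixing.

Two questions remain. We do not know whether the dimensions four and five are the smallest possible. Also, our bounds concern unconditional correlations. We do not know whether VC theory is restored if the maximal correlation between two disjoint sets of observations must stay small after conditioning on any third set.

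## References

[1] T. M. Adams and A. B. Nobel, "Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling," *Ann. Probab.*, 38(4), 1345–1367, 2010.

[2] D. W. K. Andrews and D. Pollard, "An introduction to functional central limit theorems for dependent stochastic processes," *Int. Statist. Rev.*, 62, 119–132, 1994.

[3] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, 36(4), 929–965, 1989.

[4] R. C. Bradley, "Equivalent measures of dependence for random fields," *Ann. Probab.*, 21, 1921–1926, 1993.

[5] R. C. Bradley, "Basic properties of strong mixing conditions. A survey and some open questions," *Probab. Surveys*, 2, 107–144, 2005.

[6] W. Bryc and W. Smoleński, "Moment conditions for almost sure convergence of weakly correlated random variables," *Proc. Amer. Math. Soc.*, 119, 629–635, 1993.

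[7] Y. Dagan, C. Daskalakis, N. Dikkala and S. Jayanti, "Learning from weakly dependent data under Dobrushin's condition," *Proc. Conf. on Learning Theory*, 2019.

[8] A. Daniely and S. Shalev-Shwartz, "Optimal learners for multiclass problems," *Proc. Conf. on Learning Theory*, 2014.

[9] L. Danzer, "Regular incidence-complexes and dimensionally unbounded sequences of such, I," *Ann. Discrete Math.*, 20, 115–127, 1984.

[10] R. L. Karandikar and M. Vidyasagar, "Rates of uniform convergence of empirical means with mixing processes," *Statist. Probab. Letters*, 58, 297–307, 2002.

[11] J. Naor and M. Naor, "Small-bias probability spaces: efficient constructions and applications," *SIAM J. Comput.*, 22, 838–856, 1993.

[12] A. Nobel, "A counterexample concerning uniform ergodic theorems for a class of functions," *Statist. Probab. Letters*, 24, 165–168, 1995.

[13] A. Nobel and A. Dembo, "A note on uniform laws of averages for dependent processes," *Statist. Probab. Letters*, 17, 169–172, 1993.

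[14] R. Peyre, "Tensorizing maximal correlations," arXiv:1004.1602, 2010.

[15] V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory Probab. Appl.*, 16(2), 264–280, 1971.

[16] M. Vidyasagar, *Learning and Generalization with Applications to Neural Networks*, second edition, Springer-Verlag, London, 2003.

[17] M. Vidyasagar, "Convergence of empirical means with alpha-mixing input sequences, and an application to PAC learning," *Proc. 44th IEEE Conf. on Decision and Control and European Control Conf.*, Seville, 2005.

[18] B. Yu, "Rates of convergence for empirical processes of stationary mixing sequences," *Ann. Probab.*, 22(1), 94–116, 1994.

[19] "Uniform convergence and optimal agnostic learning under Dobrushin dependence," arXiv:2612.24970, 2026.

[20] "The empirical process of strongly mixing data," arXiv:2612.26461, 2026.
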